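# On the Expressivity of Recurrent Neural Cascades with Monotone and Non-Monotone Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Neural Cascades (RNCs) are recurrent networks in which the only feedback a neuron receives is its own previous state. Knorozova and Ronca showed that, with sign or tanh activation and positive recurrent weights, the regular languages they recognise are the star-free ones. Negative weights and other activations, such as the logistic curve, ReLU and GeLU, were left without a characterisation.

We characterise the regular languages of RNCs for every continuously differentiable, non-affine activation, with no restriction on the weights. Only two classes occur. A monotone activation yields exactly the *2-aperiodic* languages, which extend the star-free ones by the ability to tell even positions from odd ones. A non-monotone activation yields *all* regular languages, and three scalar recurrent neurons with positive weights always suffice. For GeLU, SiLU, sine and every other non-monotone analytic activation, two neurons suffice. All our constructions tolerate small errors at every step, on inputs of any length.

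## Introduction

In an RNC the neurons are ordered, and each one reads the input, its own state, and the states of the neurons before it. The architecture arises in constructive learning, where neurons are added one at a time (Fahlman 1990). It is natural to ask how much is lost by forbidding all other feedback.

Knorozova and Ronca (2024a) answered this for sign and tanh neurons with positive weights, whose regular languages are the star-free ones. They later showed that such tanh cascades recognise no non-regular language with an identity letter (Knorozova and Ronca 2024b). To reach all regular languages, they proposed adding neurons that implement finite simple groups, and they gave second-order neurons for the group of order two. Ronca (2026) reaches all regular languages with a different, vector-valued recurrence. We show that ordinary scalar neurons are enough, provided the activation is smooth and not monotone.

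**Our contribution.**

- For every continuous, monotone, non-affine activation, and for sign, the regular languages of RNCs with arbitrary weights are exactly the 2-aperiodic ones. This covers tanh, the logistic curve, ReLU, leaky ReLU and softplus.
- For every continuous activation that is $C^1$ and non-monotone on some interval, three neurons with positive weights recognise any given regular language.
- Two neurons suffice if the activation is analytic on that interval. This covers GeLU, SiLU, Mish, sine and the Gaussian.
- For error-tolerant recognition, two cannot be lowered to one in general.

The main step is a controllability result. Through its additive input alone, one non-monotone neuron can perform *any* transformation of any finite set of states, if it is given several time steps to do so. The other neurons provide that time by counting and buffering the input.

The main body states the results and explains the ideas. The appendix contains the proofs.

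## Part I: Background

### Recurrent Neural Cascades

A *cascade* of $d$ neurons with activation $\alpha:\mathbb R\to\mathbb R$ has an initial state in $\mathbb R^d$ and dynamics $x'=f(x,u)$, where

$$x_i'=\alpha\big(w_i x_i+\beta_i(u,x_1,\dots,x_{i-1})\big).$$

The $w_i$ are the *weights* and the $\beta_i$ are the *input functions*. An RNC is a cascade with an *output function* $h$, and its output at time $t$ is $h(x_{t-1},u_t)$. The functions $\beta_i$ and $h$ are feedforward networks, and "neuron" always means recurrent neuron. We use two facts about feedforward networks: they are continuous, and they approximate every continuous function uniformly on compact sets (Hornik 1991).

Fix finite alphabets $\Sigma,\Gamma$. Inputs range over a compact Euclidean set $U$ and are read through a continuous surjection $\lambda_\Sigma:U\to\Sigma$. Outputs are read through a continuous map $\lambda_\Gamma:Y\to\Gamma$, where $Y$ is a Euclidean set and the preimage of each letter contains a ball.

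For $\eta\ge0$ and $s=\sigma_1\cdots\sigma_\ell$, let $R_\eta(s)$ be the set of states reachable on inputs $u_t\in\lambda_\Sigma^{-1}(\sigma_t)$ when, at each step, an arbitrary error in $[-\eta,\eta]$ is added to each argument of $\alpha$.

**Definition 1.** Let $X$ be the closure of $\bigcup_s R_\eta(s)$. An RNC *implements* $F:\Sigma^+\to\Gamma$ *with tolerance* $\eta$ if $X$ is compact, $h(X\times U)\subseteq Y$, and

$$\lambda_\Gamma(h(x,u))=F(s\,\lambda_\Sigma(u))\qquad\text{for all } s\in\Sigma^*,\ x\in R_\eta(s),\ u\in U.$$

It *implements* $F$ if this holds for $\eta=0$, and does so *robustly* if this holds for some $\eta>0$.

For $\eta=0$ this is the setting of Knorozova and Ronca (2024a), with a compact state space. Activations are continuous unless stated otherwise. For a discontinuous one, each $f(\cdot,u)$ is required to be continuous on $X$. This is automatic for cascades of sign neurons, where $X$ is finite.

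### Automata

An *automaton* has a finite state set $Q$, an initial state $q_0$, a transition function $\delta:Q\times\Sigma\to Q$, and an output function $\theta:Q\times\Sigma\to\Gamma$. A word $s$ induces a transformation $\delta_s:Q\to Q$. The automaton implements $F(s\sigma)=\theta(\delta_s(q_0),\sigma)$. Its *semiautomaton* $\langle\Sigma,Q,\delta\rangle$ is *group-free* if no $\delta_s$ has a cycle of length greater than one.

A *flip-flop* stores a bit and accepts three commands: write $0$, write $1$, and *read*, which leaves the bit unchanged. In a cascade of flip-flops, each command is a function of the current letter and the bits of the preceding flip-flops.

**Theorem 1** (Krohn and Rhodes 1965). *For every group-free semiautomaton there are a cascade of flip-flops, a set of its states closed under transitions, and a surjection from that set onto $Q$ that commutes with the transitions.*

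### Classes of Languages and Functions

A function is *regular* if an automaton implements it. We identify languages with their indicator functions. The star-free languages are those of group-free automata.

**Definition 2** (cf. Ésik and Ito 2003). An automaton is *2-aperiodic* if no $\delta_s$ with $|s|$ even has a cycle of length greater than one. A function is 2-aperiodic if such an automaton implements it.

The star-free languages and $(aa)^*$ are 2-aperiodic. The language $(aaa)^*$ is not, and neither is the set of binary strings with an even number of ones.

## Part II: Our Framework

### Tracking

**Definition 3.** Let $P$ be finite. A cascade *tracks* $\varphi:\Sigma^*\to P$ *with tolerance* $\eta$ if the sets

$$X_p=\overline{\textstyle\bigcup\{R_\eta(s):\varphi(s)=p\}},\qquad p\in P,$$

are compact and pairwise disjoint. When no tolerance is named, we mean some $\eta>0$.

A cascade that tracks $\varphi$ also tracks every function of $\varphi$.

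**Lemma 1.**

*(a) Let an automaton implement $F$. If a cascade tracks $s\mapsto\delta_s(q_0)$, then with a suitable output function it robustly implements $F$.*

*(b) If an RNC implements a regular $F$ with tolerance $\eta\ge0$, then it tracks the state of the minimal automaton of $F$ with tolerance $\eta$. Every step on a letter $\sigma$ with errors at most $\eta$ maps $X_q$ into $X_{\delta(q,\sigma)}$.*

*(c) Every robustly implemented function is regular.*

### Adding a Neuron

For a neuron with weight $w\neq0$ we use the coordinate $z=wx$. On receiving the value $v$ from its input function, the neuron applies

$$g_v(z)=g(z+v),\qquad\text{where } g=w\alpha .$$

**Lemma 2.** *Let a cascade track $\varphi:\Sigma^*\to P$, and let $\psi$ be a function on $\Sigma^*$ with finite range. Suppose there are a weight $w\ne0$, reals $v(p,\sigma)$, and non-empty compact sets $Z(s)\subseteq\mathbb R$, only finitely many of them distinct, such that*

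1. *$g_{v(\varphi(s),\sigma)}(Z(s))\subseteq\operatorname{int}Z(s\sigma)$ for all $s,\sigma$;*
2. *$Z(s)\cap Z(s')=\emptyset$ whenever $\varphi(s)=\varphi(s')$ and $\psi(s)\ne\psi(s')$.*

*Then one more neuron, of weight $w$, makes the cascade track $(\varphi,\psi)$.*

The lemma also applies to the empty cascade, which tracks a constant.

### Routines

The abstract neurons of Knorozova and Ronca (2024a) perform a transformation in one step. We allow several steps.

**Definition 4.** Let $(Z_q)_{q\in Q}$ be disjoint non-empty compact intervals. A *routine* of length $L$ for $\tau:Q\to Q$ is a sequence of reals $v_1,\dots,v_L$ such that

$$(g_{v_L}\circ\dots\circ g_{v_1})(Z_q)\subseteq\operatorname{int}Z_{\tau(q)}\qquad\text{for all }q\in Q.$$

A routine has *stages* $Z_q^0=Z_q,\ Z_q^1,\dots,\ Z_q^L=Z_{\tau(q)}$. For $0<j<L$, the stage $Z_q^j$ is the closed $\epsilon$-neighbourhood of $g_{v_j}(Z_q^{j-1})$. By continuity we can fix $\epsilon>0$ so small that $g_{v_j}(Z_q^{j-1})\subseteq\operatorname{int}Z_q^j$ also holds for $j=L$. If $\tau(q)\ne\tau(q')$, then $Z_q^j$ and $Z_{q'}^j$ are disjoint, since the rest of the routine sends them into disjoint sets.

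## Part III: Expressivity Results

### Monotone Activation

**Proposition 1.** *Let $\alpha$ be continuous, monotone and not affine. For some weight and some intervals $Z_0,Z_1$, the swap $q\mapsto1-q$ has a routine of length one, and the two constant maps have routines of a common length $L$.*

Such a neuron keeps a bit by inverting it at every step, so the bit can be recovered from the parity of the time. Writing takes $L$ steps, and a short buffer hides this delay.

**Lemma 3.** *Let $\alpha$ be as in Proposition 1, and let a cascade track $\varphi$. Consider a flip-flop whose command, on reading $\sigma$ after $s$, is a function of $(\varphi(s),\sigma)$. Then some extension of the cascade also tracks $|s|\bmod2$ and the state of the flip-flop.*

Theorem 1, applied to pairs of letters, now gives every 2-aperiodic function. For the converse, a word of even length acts on each neuron in an order-preserving way. This forces a fixed point in every non-empty compact invariant set.

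**Theorem 2.** *Let $\alpha$ be continuous, monotone and not affine, or let $\alpha=\operatorname{sign}$. Every 2-aperiodic function is robustly implemented by an RNC with activation $\alpha$. Conversely, every regular function implemented by an RNC with monotone activations is 2-aperiodic, even if the activation varies from neuron to neuron.*

In particular, no such RNC computes the running product in a non-trivial finite group: a non-identity letter followed by the identity is an even word that fixes no state. This confirms, for whole cascades, the conjecture of Knorozova and Ronca (2024a) that first-order sign and tanh neurons do not capture the semiautomaton of a group.

### Non-Monotone Activation

Say that a continuous $\alpha$ has a *smooth turn* if it is $C^1$ and not monotone on some open interval $\Omega$. The turn is *analytic* if $\alpha$ is real analytic on $\Omega$.

**Proposition 2.** *Let $\alpha$ have a smooth turn, and let $w>0$ be sufficiently large. For every finite set $Q$ there are intervals $(Z_q)_{q\in Q}$ and an integer $K\ge2$ such that every map $\tau:Q\to Q$ has a routine of length $K$.*

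The proof first folds the states together, one at a time, until they coincide. Small changes to the inputs then move the states independently of each other. Finally, a repelling fixed point magnifies these small displacements into any desired arrangement.

Let $\operatorname{suf}_L(s)$ denote the last $L$ letters of $\bot^Ls$, where $\bot$ is a padding letter.

**Proposition 3.** *Let $\alpha$ have a smooth turn, and let $K\ge2$. A cascade of two neurons with positive weights tracks $(|s|\bmod K,\ \operatorname{suf}_{2K}(s))$. If the turn is analytic, one neuron with positive weight does.*

We cut the input into blocks of length $K$. While one block is being read, a last neuron runs the routine for the previous block.

**Theorem 3.** *If $\alpha$ has a smooth turn, then every regular function is robustly implemented by an RNC of three neurons with activation $\alpha$ and positive weights. If the turn is analytic, two neurons suffice.*

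Theorems 2 and 3 and Lemma 1(c) together give the classification.

**Theorem 4.** *Let $\alpha$ be $C^1$ and not affine. The functions robustly implemented by RNCs with activation $\alpha$ are exactly*

- *the 2-aperiodic functions, if $\alpha$ is monotone;*
- *the regular functions, if $\alpha$ is not monotone.*

*Dropping robustness adds no regular function to either class.*

## Necessity of a Second Neuron

The activation $\alpha(y)=y^2$ has an analytic turn. It shows that the number two in Theorem 3 cannot be reduced.

**Theorem 5.** *No RNC with a single neuron of activation $\alpha(y)=y^2$ robustly implements the function on $\{a,b\}^+$ that returns the first letter.*

## Related Work

The closest work is by Knorozova and Ronca (2024a,b). We take from it the model, the encoding of states by intervals, and the use of the Krohn–Rhodes theorem. Lemmas 1(a,b) and 2 adapt their arguments. For functions with an identity letter, they bound the number of states by $3^d$ when $d$ positive-weight tanh neurons are used. Theorem 3 rules out any such bound for GeLU, already at $d=2$.

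The obstruction in Theorem 2 goes back to Giles et al. (1995) and Kremer (1995), who bounded the periods of threshold and sigmoid cascades under constant and periodic inputs. We give a fixed-point proof for all monotone activations, and we show that there is no other obstruction. Ring (1997) proved a limitation of recurrent cascade correlation for finite-valued activations, and stated that it extends to radial-basis functions. In the present model, with unrestricted weights and feedforward input functions, Theorem 3 shows that the Gaussian has no such limitation.

Diagonal *linear* recurrences at finite precision have been studied extensively. With non-negative gates they recognise the star-free languages (Sarrof, Veitsman and Hahn 2024), and the groups they can track are solvable (Shakerinava et al. 2026). MinMax cascades recognise all regular languages using vector-valued neurons (Ronca 2026). Theorem 3 handles non-solvable groups with a recurrent state of two real numbers.

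Several ingredients have precedents. Peng et al. (2025) combine a counter, a buffer and a delayed block transition to simulate automata with the matrix-valued recurrence of RWKV-7. We use the same scheme, and our contribution is its realisation by scalar neurons. Steering many points with one control is known as ensemble controllability (Agrachev and Sarychev 2020). Superstable orbits of every period are classical for unimodal maps (Metropolis, Stein and Stein 1973). Our buffer is a Cantor-type encoding, as in Siegelmann and Sontag (1995). Lemma 1(c) is the compactness argument of Casey (1996) and Maass and Orponen (1998).

## Conclusions and Future Work

For smooth non-affine activations, monotonicity alone decides which regular languages an RNC can recognise. With a non-monotone activation, acyclicity excludes no regular language.

The tolerance and the sizes of the feedforward networks depend on the automaton, and we have not bounded them. Our classification does not cover non-monotone activations without a smooth turn, such as $|y|$, or cascades with unbounded states. We also do not know whether Theorem 5 has an analogue for GeLU.

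## References

- Agrachev, A.; Sarychev, A. 2020. Control in the spaces of ensembles of points. *SIAM J. Control Optim.* 58.
- Casey, M. 1996. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation* 8.
- Ésik, Z.; Ito, M. 2003. Temporal logic with cyclic counting and the degree of aperiodicity of finite automata. *Acta Cybernetica* 16.
- Fahlman, S. 1990. The recurrent cascade-correlation architecture. *NIPS*.
- Giles, C. L.; et al. 1995. Constructive learning of recurrent neural networks: limitations of recurrent cascade correlation and a simple solution. *IEEE Trans. Neural Networks* 6.
- Hornik, K. 1991. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- Knorozova, N. A.; Ronca, A. 2024a. On the expressivity of recurrent neural cascades. *AAAI*. arXiv:2312.09048.
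- Knorozova, N. A.; Ronca, A. 2024b. On the expressivity of recurrent neural cascades with identity. *KR*. arXiv:2405.11657.
- Kremer, S. 1995. Finite state automata that recurrent cascade-correlation cannot represent. *NIPS*.
- Krohn, K.; Rhodes, J. 1965. Algebraic theory of machines I. *Trans. AMS* 116.
- Maass, W.; Orponen, P. 1998. On the effect of analog noise in discrete-time analog computations. *Neural Computation* 10.
- Metropolis, N.; Stein, M.; Stein, P. 1973. On finite limit sets for transformations on the unit interval. *J. Combin. Theory A* 15.
- Milnor, J. 2006. *Dynamics in One Complex Variable*, 3rd ed. Princeton.
- Peng, B.; et al. 2025. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456.
- Ring, M. 1997. RCC cannot compute certain FSA, even with arbitrary transfer functions. *NIPS*.
- Ronca, A. 2026. MinMax recurrent neural cascades. arXiv:2605.06384.
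- Sarrof, Y.; Veitsman, Y.; Hahn, M. 2024. The expressive capacity of state space models: a formal language perspective. *NeurIPS*.
- Shakerinava, M.; Khavari, B.; Ravanbakhsh, S.; Chandar, S. 2026. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- Siegelmann, H.; Sontag, E. 1995. On the computational power of neural nets. *JCSS* 50.

# Appendix

## A. Proofs for Part II

### Proof of Lemma 1

(a) The sets $X_q\times\lambda_\Sigma^{-1}(\sigma)$ are compact and disjoint. Send each to the centre of a ball contained in $\lambda_\Gamma^{-1}(\theta(q,\sigma))$. This defines a continuous function, and any sufficiently close feedforward approximation serves as $h$.

(b) A step with a fixed input and fixed errors is continuous on $X$ and maps $R_\eta(s)$ into $R_\eta(s\sigma)$. Hence it maps $X_q$ into $X_{\delta(q,\sigma)}$. By continuity, $\lambda_\Gamma(h(x,u))=\theta(q,\lambda_\Sigma(u))$ for all $x\in X_q$. So if $X_q$ meets $X_{q'}$, the states $q,q'$ give the same outputs on every word. By minimality, $q=q'$.

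(c) By uniform continuity on $X\times U$ there is $\rho>0$ such that, on each input, states within distance $\rho$ give the same output letter and give arguments of $\alpha$ that differ by at most $\eta$. Suppose $R_\eta(s)$ and $R_\eta(s')$ contain two such states. Then, for every $\sigma$, we have $F(s\sigma)=F(s'\sigma)$ and $R_\eta(s\sigma)\cap R_\eta(s'\sigma)\ne\emptyset$. Hence $F(sr)=F(s'r)$ for all $r\in\Sigma^+$. Since $X$ is compact, $F$ has finitely many Myhill–Nerode classes. ∎

### Proof of Lemma 2

Condition 1 consists of finitely many inclusions of compact sets in open sets. So there is $\eta>0$ such that $g_{v'}(Z(s))\subseteq Z(s\sigma)$ whenever $|v'-v(\varphi(s),\sigma)|\le2\eta$. Decrease $\eta$ until the given cascade tracks $\varphi$ with tolerance $\eta$.

Choose an input function that is within $\eta$ of $v(p,\sigma)$ on each of the disjoint compact sets $\lambda_\Sigma^{-1}(\sigma)\times X_p$. Start the new neuron with $wx$ in the set assigned to the empty word. By induction, $wx\in Z(s)$ after every run on $s$ with errors at most $\eta$.

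The states reached on words with $(\varphi,\psi)=(p,q)$ therefore lie in

$$X_p\times w^{-1}\textstyle\bigcup\{Z(s):\varphi(s)=p,\ \psi(s)=q\}.$$

These sets are compact, and they are disjoint by condition 2. ∎

### Changes of coordinates

For $\gamma\ne0$, let $\tilde g(y)=(g(c+\gamma y)-e)/\gamma$. The substitution

$$z=e+\gamma\tilde z,\qquad v=c-e+\gamma\tilde v \tag{1}$$

conjugates $\tilde g_{\tilde v}$ to $g_v$. So routines, and sets as in Lemma 2, transfer from $\tilde g$ to $g$. In particular, without changing the weight, we may translate the graph of $\alpha$ or replace $\alpha$ by its *reflection* $-\alpha(-y)$.

## B. Proofs for Section 'Monotone Activation'

### Proof of Proposition 1

Replacing $\alpha$ by $-\alpha$ only changes the sign of the weight, so assume that $\alpha$ is non-decreasing. It is not both convex and concave, and reflection exchanges these properties. So assume that it is not concave.

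*A base point.* There are $l<m<r$ such that $\alpha(m)$ lies strictly below the chord over $[l,r]$. Let $k$ be the slope of the chord. Let $l'$ be the last point of $[l,m)$ at which $\alpha$ meets the chord. By Lebesgue's theorem on monotone functions,

$$\int_{l'}^m\alpha'\le\alpha(m)-\alpha(l')<k(m-l').$$

So at some $p\in(l',m)$ the derivative $\kappa=\alpha'(p)$ exists and $0\le\kappa<k$. Since $\alpha(p)$ lies below the chord, $\alpha(r)-\alpha(p)>k(r-p)$. Translate the graph so that $p=0=\alpha(0)$.

*A comparison function.* The set $\{y>0:\alpha(y)\ge ky\}$ is bounded away from $0$ and closed. On it, the continuous function $1/y-k/\alpha(y)$ is at most $1/y$ and is positive somewhere. So it attains a maximum $b>0$ at some point $a<1/b$. It follows that

$$\alpha(y)\le M(y):=\frac{ky}{1-by}\quad\text{on }[0,1/b),\qquad\alpha(a)=M(a).$$

Put $\omega_0=a/\alpha(a)=(1-ab)/k$. Then $M'(a)>k$ and $\omega_0^2M'(a)=1/k$. Let $G_\omega(y)=a-\omega\alpha(y)$, so that $G_{\omega_0}$ swaps $0$ and $a$. We need three estimates.

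1. As $\epsilon\downarrow0$, we have $G_{\omega_0}(-\epsilon)=a+\omega_0\kappa\epsilon+o(\epsilon)$. Using $\alpha\le M$ gives $G_{\omega_0}^2(-\epsilon)\ge-(\kappa/k)\epsilon+o(\epsilon)>-\epsilon$.
2. As $\nu\downarrow0$, we have $\alpha(a-\nu)-\alpha(-\nu)\le\alpha(a)-(M'(a)-\kappa)\nu+o(\nu)$. So we can fix $\nu>0$ and $D<a$ with $\omega_0(\alpha(a-\nu)-\alpha(-\nu))<D$.
3. On $[0,D]$ we have $\omega_0\alpha(y)\le\gamma y$, where $\gamma=(1-ab)/(1-bD)<1$.

Choose a small $\epsilon>0$, and then $\omega>\omega_0$ close to $\omega_0$, so that $G=G_\omega$ satisfies

$$G^2(-\epsilon)>-\epsilon,\qquad\omega\big(\alpha(G(-\epsilon)-\nu)-\alpha(-\epsilon-\nu)\big)<D,\qquad\gamma':=\gamma\omega/\omega_0<1. \tag{2}$$

We use the weight $w=-\omega$, so that $G=a+g$.

*The swap.* Let $I_0=[-\epsilon,0]$. The map $G^2$ is non-decreasing and $G^2(0)=a-\omega\alpha(a)<0$. Hence $G^2(I_0)\subseteq\operatorname{int}I_0$. Let $I_1$ be a closed interval with $G(I_0)=[a,G(-\epsilon)]$ in its interior. If $I_1$ is close enough to $G(I_0)$, then it is disjoint from $I_0$ and $G(I_1)\subseteq\operatorname{int}I_0$. With $Z_i=I_i-a$ we get $g_a(Z_i)\subseteq\operatorname{int}Z_{1-i}$.

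*The constant maps.* By (2), with $I_1$ close enough to $G(I_0)$, the map $g_{a-\nu}$ sends $Z_0\cup Z_1$ into an interval of length less than $D$. For $\ell\le D$, the map $g_{-z}$ sends $[z,z+\ell]$ to an interval of length $\omega\alpha(\ell)\le\gamma'\ell$. Repeat this until the image is an interval $J$ shorter than both $I_0$ and $I_1$. To finish in $Z_i$, choose $v$ with $J+v\subseteq I_{1-i}$. Then $g_v(J)\subseteq g(I_{1-i})\subseteq\operatorname{int}Z_i$. ∎

### Proof of Lemma 3

*Parity.* Apply Lemma 2 with the swap input and $Z(s)=Z_{|s|\bmod2}$.

*Delay.* Let $\Pi$ be finite, and let $\chi(s\sigma)\in\Pi$ be a function of $\sigma$ and of data tracked at $s$. The value of $\chi$ on the empty word is arbitrary. Choose reals $v_\pi$ for $\pi\in\Pi$ with distinct values $\alpha(v_\pi)$, and disjoint compact intervals $J_\pi$ with $\alpha(v_\pi)\in\operatorname{int}J_\pi$. For small $w>0$ we have $\alpha(wJ_{\pi'}+v_\pi)\subseteq\operatorname{int}J_\pi$ for all $\pi,\pi'$. Lemma 2 with $Z(s)=wJ_{\chi(s)}$ then tracks $\chi$. By chaining such neurons we track the last $2L$ commands of the flip-flop, padded with *read*.

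*The flip-flop.* Let $\psi(s)$ be its state. Indices of $Z_0,Z_1$ are taken modulo two. Call a write command at time $t$ *isolated* if the commands at times $t+1,\dots,t+L$ are all *read*.

The new neuron starts in the interval indexed by the initial bit. If an isolated command at time $t$ writes $i$, then during steps $t+L+1,\dots,t+2L$ the neuron runs the constant routine into $Z_{i+t}$. At all other steps it swaps. Isolated writes are more than $L$ steps apart, so these runs do not overlap. The input needed at each step is determined by the parity and the preceding $2L$ commands.

Let $Z(s)$ be the interval or stage that this schedule prescribes after $s$. Condition 1 of Lemma 2 holds by construction.

For condition 2, note that if one of the last $2L$ commands is a write, the tracked data already determine $\psi(s)$. Otherwise the last write, if there is one, was isolated and its routine has finished. Only swaps have followed, so $Z(s)=Z_{\psi(s)+|s|}$. This equality also holds if there has been no write. Since the parity is tracked, condition 2 follows. ∎

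### Proof of Theorem 2

*Sufficiency.* Take a 2-aperiodic automaton. Form a semiautomaton on $Q$ with alphabet $\Sigma^2\cup\{1\}$, where pairs act as words and $1$ acts as the identity. It is group-free, so Theorem 1 gives a cascade of flip-flops for it. Start that cascade at a preimage of $q_0$. Feed it $1$ at odd times, and $\sigma_{t-1}\sigma_t$ at even times $t$.

Track the parity and the last letter as in the proof of Lemma 3. Then track the flip-flops in order, using Lemma 3. Their states determine the state of the automaton after the longest even prefix of $s$. Together with the parity and the last letter, this determines $\delta_s(q_0)$. Lemma 1(a) completes the argument.

For $\alpha=\operatorname{sign}$, note that Lemma 2 needs continuity of $g$ only near the sets $Z(s)+v(\varphi(s),\sigma)$. Proposition 1 holds with $w=-1$, $Z_1=-Z_0=[\frac12,\frac32]$, and the one-step routines $0$, $2$ and $-2$. Delays store one bit per neuron, using $v_\pi=\pm1$. All arguments stay away from $0$, so the same proof applies.

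*Necessity.* Consider the minimal automaton and the sets $X_q$ of Lemma 1(b). Let $|s|$ be even, and fix inputs representing the letters of $s$. Let $T$ be the resulting map on states, which is continuous on $X$.

The $i$-th coordinate of $T$ depends only on $x_1,\dots,x_i$. With $x_1,\dots,x_{i-1}$ fixed, it is a composition of $|s|$ maps of the form $x\mapsto\alpha_i(w_ix+c)$. These are all monotone in the same direction, so their composition is non-decreasing.

Let $W_0$ be the union of the $X_q$ over a cycle of $\delta_s$. It is non-empty, compact and $T$-invariant. Suppose that $W_{i-1}\subseteq W_0$ has these three properties and that the first $i-1$ coordinates are constant on it. On $W_{i-1}$, the $i$-th coordinate evolves by a single non-decreasing map. Along an orbit it is therefore monotone, and it converges to some $x_i^*$.

Let $W_i$ be the set of limit points of that orbit. It is again non-empty, compact and $T$-invariant, and the first $i$ coordinates are constant on it.

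Thus $W_d$ is a fixed point of $T$. It lies in $X_q\cap X_{\delta_s(q)}$ for some $q$ on the cycle. Hence $\delta_s(q)=q$, and the cycle has length one. ∎

## C. Proofs for Section 'Non-Monotone Activation'

Since $\alpha$ is not monotone on $\Omega$, there are $l<m<r$ in $\Omega$ such that

$$\alpha(m)\text{ is strictly below both }\alpha(l),\alpha(r),\text{ or strictly above both.} \tag{3}$$

### Proof of Proposition 2

**Setup.** The derivative $\alpha'$ takes both signs on $\Omega$, so some component of $\{\alpha'>0\}$ has an endpoint in $\Omega$. After a reflection if necessary, there are $c<c'$ in $\Omega$ with $\alpha'(c)=0$ and $\alpha'>0$ on $(c,c']$. Fix $p$ and $\rho>0$ with $[p-\rho,p+\rho]\subseteq(c,c')$.

In (3), Sard's theorem gives a regular value of $\alpha|_\Omega$ that strictly separates $\alpha(m)$ from both $\alpha(l)$ and $\alpha(r)$. Its nearest preimages on the two sides of $m$ are points $a<b$ in $\Omega$ with

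$$\alpha(a)=\alpha(b),\qquad\alpha'(a)\,\alpha'(b)<0 .$$

Put $R=\max(\rho,b-a)$ and define

$$E(z)=g(p+z)-g(p)\ \text{ on }[-\rho,\rho],\qquad C(z)=g(c+z)-g(c)\ \text{ on }[0,c'-c].$$

Take $w$ so large that $E'\ge\max(2,R/\rho)$ and $C(c'-c)\ge c'-c$. This choice does not depend on $Q$. It has two consequences.

- The inverse $E^{-1}$ maps $[-R,R]$ into $[-\rho,\rho]$, preserves signs, and satisfies $|E^{-1}(z)|\le|z|/2$.
- Since $C'(0)=0$, the map $C$ has a least positive fixed point $\Delta$. It is an increasing bijection of $[0,\Delta]$ with $C(z)<z$ on $(0,\Delta)$. Hence $C^k(z)\to0$ and $C^{-k}(z)\to\Delta$ for each $z\in(0,\Delta)$.

A *program* of length $L\ge0$ is a map

$$\Phi_{\mathbf v}(z)=(g_{v_L}\circ\dots\circ g_{v_1})(z)+v_{L+1},\qquad\mathbf v\in\mathbb R^{L+1}.$$

Programs are closed under composition, and lengths add. Translations are programs, and $E$ and $C$ are restrictions of programs.

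A program is *nonsingular at* $z$ if, in evaluating it at $z$, every argument of $g$ lies in $\Omega\cap\{g'\ne0\}$. This is an open condition on $(\mathbf v,z)$. Where it holds, $\Phi_{\mathbf v}(z)$ is $C^1$ in $(\mathbf v,z)$ and has non-zero derivative in $z$.

A tuple of reals is *narrow* if its entries are distinct and its diameter is less than $\Delta$.

**Step 1: merging two points.** *Let $z_1<\dots<z_n$ be narrow, with $n\ge2$. There is a program $\Phi$, nonsingular at every $z_i$, such that $(\Phi(z_i))_{i<n}$ is narrow and $\Phi(z_n)=\Phi(z_1)$. Moreover, $\Phi(z_n)-\Phi(z_1)$ has non-zero derivative in one of the parameters of $\Phi$.*

Fix $j$ such that $\mu=E^{-j}(b-a)$ lies in $(0,\Delta)$. For large $k$, translate the tuple so that $z_n$ goes to $C^{-k}(\mu)$. As $C^{-k}(\mu)\to\Delta$, all entries then lie in $(0,\Delta)$. The first $n-1$ lie below $\Delta-(z_n-z_{n-1})$, a bound that does not depend on $k$.

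Apply $C^k$, then $E^j$, and then translate by $a$. These steps are nonsingular. They send $z_n$ to $b$, and they send $z_1,\dots,z_{n-1}$ to distinct points $y_1,\dots,y_{n-1}$ that tend to $a$ as $k\to\infty$.

The function $g(b+\nu)-g(y+\nu)$ vanishes at $(\nu,y)=(0,a)$. Its $\nu$-derivative there is $g'(b)-g'(a)\ne0$. By the implicit function theorem, for large $k$ there are $\nu_k\to0$ with $g(b+\nu_k)=g(y_1+\nu_k)$. End the program with $g_{\nu_k}$.

Since $g'\ne0$ near $a$ and $b$, this last step is nonsingular for large $k$. It keeps $y_1,\dots,y_{n-1}$ distinct, and the diameter of their images tends to $0$. The derivative of $\Phi(z_n)-\Phi(z_1)$ in the parameter $\nu$ tends to $g'(b)-g'(a)$. So every large $k$ works.

**Step 2: merging all points.** *For every narrow $(z_1,\dots,z_n)$ there is a program $\Phi_{\mathbf v}$, nonsingular at every $z_i$, that sends every $z_i$ to $0$, and at which the map $\mathbf v\mapsto(\Phi_{\mathbf v}(z_i))_i$ has rank $n$.*

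For $n=1$, use a translation. For $n\ge2$, sort the tuple and take $\Phi$ from Step 1. By induction, take a program $\Psi$ for $(\Phi(z_i))_{i<n}$. Then $\Psi\circ\Phi$ is nonsingular at every $z_i$ and sends it to $0$.

Varying the parameters of $\Psi$ yields all tangent vectors whose first and last coordinates agree. Varying $\nu$ yields a vector in which these coordinates differ by

$$\Psi'(\Phi(z_1))\cdot\partial_\nu\big(\Phi(z_n)-\Phi(z_1)\big)\ne0 .$$

So the rank is $n$.

**Step 3: steering.** *Let $(z_i)$ be narrow and let $(y_i)\in[-R,R]^n$, with repetitions allowed. For every sufficiently large $L$, some program of length $L$ is nonsingular at every $z_i$ and sends $z_i$ to $y_i$.*

By Step 2 and the submersion theorem, nonsingular programs of one fixed length send $(z_i)$ to every point of a neighbourhood of $0\in\mathbb R^n$. That neighbourhood contains $(E^{-k}(y_i))_i$ for all large $k$. Follow the corresponding program by $E^k$.

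**Step 4: from points to intervals.** Choose distinct $e_q\in[-\rho,\rho]$, for $q\in Q$, so close to $0$ that the points $\zeta_q=g(p+e_q)$ form a narrow tuple. Fix $\tau$, and start from $(\zeta_q)$.

For each $q$ in turn, use Step 3 to send the current tuple to distinct points of $[0,\min(\Delta,R))$, with entry $q$ at $0$. Then apply $C$. The result is again narrow, and entry $q$ has passed through the critical point $c$. When every $q$ has been treated, steer to $(e_{\tau(q)})_q$ and apply $g_p$.

The resulting program has no final translation, so it has the form $g_{v_K}\circ\dots\circ g_{v_1}$. By Step 3 its length can be any large integer, and we choose one $K\ge2$ for all $\tau$. It sends $\zeta_q$ to $\zeta_{\tau(q)}$. All arguments of $g$ lie in $\Omega$, and for each $q$ one of them is $c$. By the chain rule, its derivative at every $\zeta_q$ is zero.

Hence, for small $\epsilon>0$, the intervals $Z_q=[\zeta_q-\epsilon,\zeta_q+\epsilon]$ are disjoint, and each of these finitely many programs maps $Z_q$ into $\operatorname{int}Z_{\tau(q)}$. ∎

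### Proof of Proposition 3

We need two lemmas. The first provides a counter and the second a buffer.

**Lemma 4.** *Let $l<c<r$, with $g'(c)=0$ and $\min(g(l),g(r))-g(c)>r-l$. For every $K\ge2$ there is $v$ such that the orbit $y_0=c$, $y_{j+1}=g(y_j)+v$ satisfies*

$$y_1\in(l,c),\qquad y_2,\dots,y_{K-1}\in(c,r),\qquad y_K=c .$$

*Proof.* For $\lambda\in[l,c]$, let $y_j(\lambda)$ be the orbit of $c$ under

$$y\mapsto g(\min(y,r))-g(c)+\lambda .$$

This map sends $[r,\infty)$ into $(r,\infty)$. We have $y_1(\lambda)=\lambda$, and $y_j(l)>r$ for all $j\ge2$.

As $\lambda\uparrow c$, we have $y_2(\lambda)=\lambda+o(c-\lambda)<c$. So there is a least $\lambda_2\in(l,c)$ with $y_2(\lambda_2)=c$. Given $\lambda_j$, we have $y_{j+1}(\lambda_j)=\lambda_j<c$. So there is a least $\lambda_{j+1}\in(l,\lambda_j)$ with $y_{j+1}(\lambda_{j+1})=c$.

At $\lambda_K$, the minimality of $\lambda_j$ gives $y_j>c$ for $2\le j<K$. The orbit returns to $c$, so it never reaches $r$. Take $v=\lambda_K-g(c)$. ∎

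Let $\Sigma_\bot=\Sigma\cup\{\bot\}$. Given reals $v_\sigma$ for $\sigma\in\Sigma_\bot$, write $g_\sigma=g_{v_\sigma}$. For a word $u$, let $g_u$ apply these maps in reading order.

**Lemma 5.** *Let $P\ge1$, and let $T_j$, for $j\in\mathbb Z/P\mathbb Z$, be disjoint non-empty compact intervals. Suppose that every $g_\sigma$ maps $T_j$ injectively into $\operatorname{int}T_{j+1}$, and that the sets $g_u(T_0)$, for $u\in\Sigma_\bot^P$, are pairwise disjoint. Then, for every $L$, the hypotheses of Lemma 2 hold for the empty cascade, the inputs $v_\sigma$, and $\psi(s)=(|s|\bmod P,\operatorname{suf}_L(s))$.*

*Proof.* Take a multiple $N$ of $P$ with $N\ge L+P$. For $j=|s|\bmod P$, put

$$Z(s)=g_{\operatorname{suf}_N(s)}(T_j)\subseteq T_j .$$

Write $\operatorname{suf}_N(s)=\sigma'u$, with $\sigma'$ a letter. Since $g_{u\sigma}$ is a continuous injection on $T_{j+1}$,

$$g_\sigma(Z(s))=g_{u\sigma}(g_{\sigma'}(T_j))\subseteq g_{u\sigma}(\operatorname{int}T_{j+1})=\operatorname{int}Z(s\sigma).$$

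This is condition 1.

Words with different $j$ have disjoint sets. Suppose $s,s'$ have the same $j\in\{0,\dots,P-1\}$ and different $\operatorname{suf}_L$. Their padded suffixes $u,u'$ of length $N-P+j$ then differ, and $Z(s)\subseteq g_u(T_0)$ and $Z(s')\subseteq g_{u'}(T_0)$.

Append $\bot^{P-j}$ to both $u$ and $u'$, and cut the results into blocks of length $P$. The last pair of differing blocks produces disjoint subsets of $T_0$, and the common remainder acts injectively. So the extended words have disjoint images of $T_0$. Hence $u$ and $u'$ do too, which is condition 2. ∎

**Two neurons.** After a reflection if necessary, $\alpha(m)$ is the lowest of the three values in (3). Let $c$ minimise $\alpha$ on $[l,r]$. For large $w$, Lemma 4 gives an orbit $y_j-v$ of $g_v$ with exact period $K$, and $(g_v^K)'(c-v)=0$.

Thus $K$ repetitions of $v$ form a routine for a single small interval around $c-v$. Its stages $Z^0,\dots,Z^{K-1}$ are disjoint if the interval and the neighbourhoods are small enough. Lemma 2 with $Z(s)=Z^{|s|\bmod K}$ gives the counter.

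For the buffer, take a non-degenerate compact interval $I$ on which $\alpha$ is injective, distinct $v_\sigma\in\operatorname{int}I$, and $B>\max_I|\alpha|$. Put $T_0=[-wB,wB]$, with $w>0$ so small that the sets $T_0+v_\sigma$ are disjoint subsets of $I$. Lemma 5 applies with $P=1$ and $L=2K$. This neuron ignores the counter, and together they track the required pair.

**One neuron, for $g(y)=y^n$ with $n\ge2$ even.** Apply Lemma 4 with $(l,c,r)=(-3,0,3)$. We obtain $y_1=v<0$ and $y_j^n+v\ge0$ for $1\le j<K$. The case $j=1$ gives $|v|\ge1$, and hence $|y_j|\ge1$ for $1\le j<K$.

For $0\le j<K$ put $z_j=y_{j+1}-v$. These points are distinct, $z_0=0$, and $g_v$ permutes them cyclically. For $j\le K-2$ put $a_j=g'(y_{j+1})$, so that $|a_j|\ge2$. Let

$$D_i=a_i\cdots a_{K-2}\quad(0\le i\le K-2),\qquad D_{K-1}=1 .$$

Since $|D_i|\ge2|D_{i+1}|$, no non-trivial combination of the $D_i$ with coefficients in $\{0,\pm1\}$ vanishes.

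For reals $\xi_\sigma$ and a word $u=u_0\cdots u_{K-1}\in\Sigma_\bot^K$, set $S(u)=\sum_iD_i\xi_{u_i}$. By the previous observation, distinct words give distinct linear forms in $\xi$. At $\xi=(1,\dots,1)$, all of them equal $\sum_iD_i\ne0$. Choose $\xi$ near this point and off finitely many hyperplanes, so that the $S(u)$ are distinct, non-zero and of one sign. Then choose $J_0=[-\rho,\rho]$, with $\rho>0$, so that the intervals $D_0J_0+S(u)$ are disjoint and lie strictly on one side of $0$.

For $j\le K-2$, let $J_{j+1}$ be a slight enlargement, at both ends, of the convex hull of $\bigcup_\sigma a_j(J_j+\xi_\sigma)$. Affine maps commute with convex hulls. So the sets $J_{K-1}+\xi_\sigma$ lie close to the convex hull of the intervals $D_0J_0+S(u)$. For small enlargements they therefore lie strictly on one side of $0$.

Put $v_\sigma=v+\epsilon\xi_\sigma$ and $T_j=z_j+\epsilon J_j$. As $\epsilon\downarrow0$, uniformly for $e\in J_j$,

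$$g_\sigma(z_j+\epsilon e)=\begin{cases}z_{j+1}+\epsilon\,a_j(e+\xi_\sigma)+O(\epsilon^2),&j\le K-2,\\ \epsilon^n(e+\xi_\sigma)^n,&j=K-1.\end{cases}$$

For small $\epsilon$, the $T_j$ are therefore disjoint and $g_\sigma(T_j)\subseteq\operatorname{int}T_{j+1}$. The map $g_\sigma$ is injective on $T_j$, because $0\notin T_j+v_\sigma$.

Along a word $u\in\Sigma_\bot^K$ started in $T_0$, the arguments of the last application of $g$ lie within $O(\epsilon^2)$ of $\epsilon(D_0J_0+S(u))$. For small $\epsilon$ these sets are disjoint and lie on one side of $0$, where $g$ is injective. So Lemma 5 applies with $P=K$ and $L=2K$.

**One neuron, for an analytic turn.** By (3), $\alpha$ has a local extremum $c\in\Omega$. As $\alpha$ is analytic and not constant on $\Omega$,

$$\alpha(c+y)=\alpha(c)+Ay^n+O(y^{n+1}),\qquad A\ne0,\ n\ge2\text{ even}.$$

Take a small $\gamma$ with the sign of $A$, and put $w=1/(A\gamma^{n-1})>0$. Then

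$$\tilde g(y)=\frac{g(c+\gamma y)-g(c)}{\gamma}=y^n+O(\gamma)$$

uniformly on compact sets. The sets $Z(s)$ just obtained for $y^n$ satisfy finitely many inclusions of compact sets in open sets. For small $|\gamma|$ these also hold for $\tilde g$, and (1) transfers them to $g$. Lemma 2 gives the neuron. ∎

### Proof of Theorem 3

Take an automaton for $F$. Proposition 2 provides intervals $Z_q$ and a length $K$. Fix a routine and its stages for every $\tau:Q\to Q$. By Proposition 3, two neurons, or one in the analytic case, track

$$\varphi(s)=(|s|\bmod K,\ \operatorname{suf}_{2K}(s)).$$

Write $s=b_1\cdots b_k\,r$, with $|b_i|=K$ and $j=|r|<K$. Let $\tau_s=\delta_{b_k}$ and $q_s=\delta_{b_1\cdots b_{k-1}}(q_0)$. For $k=0$, let $\tau_s$ be the identity and $q_s=q_0$. Put $\psi(s)=\tau_s(q_s)$. The value $\varphi(s)$ determines $j$, $r$ and $\tau_s$.

Let $Z(s)$ be the stage $Z_{q_s}^j$ of the routine for $\tau_s$, and let $v(\varphi(s),\sigma)$ be entry $j+1$ of that routine. Condition 1 of Lemma 2 holds inside a block by the definition of stages. When $j=K-1$, it holds because $q_{s\sigma}=\psi(s)$, so that $Z(s\sigma)=Z_{\psi(s)}$.

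If $\varphi(s)=\varphi(s')$, then the two words use the same routine and the same $j$. If also $\psi(s)\ne\psi(s')$, their stages are disjoint. This is condition 2.

So one more neuron, of positive weight, makes the cascade track $(\varphi,\psi)$. This pair determines $\delta_s(q_0)=\delta_r(\psi(s))$. Lemma 1(a) completes the proof. ∎

## D. Proof for Section 'Necessity of a Second Neuron'

### Proof of Theorem 5

We use Fatou's theorem in the following form: every periodic orbit of $y\mapsto y^2+c$ with multiplier in $[-1,1]$ attracts the orbit of $0$ (Milnor 2006, §§8 and 10).

Suppose that one neuron implements the function with tolerance $\eta>0$. The minimal automaton has two absorbing states, $a$ and $b$. Fix an input $u$, and let $v=\beta_1(u)$. Lemma 1(b) gives disjoint non-empty compact sets $X_a,X_b$, each invariant under $x\mapsto(wx+v+e)^2$ for all $|e|\le\eta$. In particular, $w\ne0$.

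In the coordinate $y=w(wx+v)$ these maps become $y\mapsto H(y+we)$, where $H(y)=y^2+wv$. Let $V_a,V_b$ be the closed $\eta'$-neighbourhoods of $X_a,X_b$ in this coordinate. For small $\eta'>0$ they are disjoint, and $H(V_i)\subseteq\operatorname{int}V_i$.

We claim that the orbit of $0$ enters each $V_i$. We may assume $0\notin V_i$. The set $V_i$ is bounded and its components have length at least $2\eta'$, so there are finitely many. Hence some component $I$ satisfies $H^k(I)\subseteq\operatorname{int}I$ for some $k\ge1$.

The derivative of $H^k$ does not vanish on $I$, so $H^{2k}$ has positive derivative there. Also, $H^{2k}$ moves both endpoints of $I$ inwards. Its least fixed point in $I$ is therefore interior and has derivative in $(0,1]$. By Fatou's theorem, the orbit of $0$ enters $I$, which proves the claim.

Both $V_a$ and $V_b$ are invariant, so the orbit of $0$ eventually lies in both. This contradicts their disjointness. ∎
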